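# RE-IDENTIFYING SPARSE UPDATES BY PAIRING WINS WITH LOSSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Pollen paper (Anonymous, 2027) shows that a server which sees anonymized sparse updates can link them across rounds. With $n$ clients, $s$ sampled indices per update and distributional gap $\Delta>0$, its adversary errs with probability at most $2n\exp(-s\Delta^2/4)$. The proof controls $s^2$ dependent collision indicators with McDiarmid's inequality.

We give a short proof whose only tail bound is Markov's inequality. Our adversary shuffles each update and counts agreements position by position. The true candidate and any rival then play $s$ independent games, and pairing wins with losses in a single product bounds the error by $(n-1)(1-\Delta^2)^{s/2}$. The hypotheses are unchanged, and the exponent is at least doubled.

## 1 INTRODUCTION

A sparse update in federated learning touches a small, data-dependent collection of embedding indices. These indices can identify their owner even when names and gradient values are removed. Theorem 3 of the Pollen paper, *Co-occurrence Leakage Vulnerability*, makes this precise. It concludes what that paper calls its main theoretical results, and it is the reason the Pollen protocol reveals only a union of indices. We reprove this theorem and its multi-round form. The security of the protocol itself is a separate matter, which we do not treat.

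**Related Work on Linkage.** The only earlier proof of the theorem that we know is the original. It computes the expected collision counts, places a threshold between them, bounds deviations with the martingale inequality of McDiarmid (1989), and then passes from threshold tests to a choice among $n$ candidates.

Matching users through their statistics is an older problem (Unnikrishnan, 2014; Naini et al., 2015), and Huang and Meyn (2012) analyze coincidence-based classifiers over large alphabets. Choosing the sequence with the most positional agreements is the *Hamming attack*, which Carey et al. (2023) use against the Topics API. We apply it after a random shuffle.

**Related Work on Tail Bounds.** The closest general result is the inequality for two-sample U-statistics of Hoeffding (1963, Section 5). Applied to a difference of collision counts, it would also prove the theorem, with the work inside the citation. The idea of extracting independent terms from such a statistic is his, as is the averaging argument in Appendix B.

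Our product of linear factors is a gambler's capital, as in Kelly (1956) and Waudby-Smith and Ramdas (2020), and its use is a form of the Bernstein–Chernoff method. The pairing resembles the textbook analysis of majority voting (Sipser, 2013). We claim no new tail inequality. Our contribution is to combine these ideas so that the whole linkage proof, tail estimate included, takes a few lines. Table 1 compares the routes.

Table 1: Routes to the linkage theorem. Each ends with a union bound over candidates.

| Route | Statistic | Machinery | Error bound |
|---|---|---|---|
| Pollen paper | $s^2$ dependent terms | Threshold test and McDiarmid's inequality (Doob martingale, Hoeffding's lemma, optimized exponential moment) | $2n\,e^{-s\Delta^2/4}$ |
| Via U-statistics | $s^2$ dependent terms | Averaging, Jensen's inequality, Hoeffding's lemma, optimized exponential moment | $(n-1)\,e^{-s\Delta^2/2}$ |
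| This paper | $s$ independent terms | Markov's inequality and $(1-\Delta)(1+\Delta)=1-\Delta^2$ | $(n-1)(1-\Delta^2)^{s/2}$ |

**Threat Model.** The adversary is a passive server. It is given one target update from round 1 and must find the same client's update in round 2. It knows neither the client distributions nor the gap.

**Our Contributions.**

- We prove the linkage theorem from first principles, with no auxiliary lemma and a stronger bound (Theorem 1). The multi-round form follows on replacing $s$ by $ts$.
- As a supplement, we obtain the same bound for the original deterministic adversary (Theorem 2) and recover the original threshold-test bounds (Theorem 3). Neither is needed for Theorem 1.

## 2 LINKAGE FROM CO-OCCURRENCE STRUCTURE

This section fixes the model and states the results. Appendix A contains the entire proof of the main theorem, and Appendix B proves the supplements.

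There are $n\ge2$ clients, and client $P_i$ has a distribution $p_i$ on a finite universe $V$. In every round it draws $s$ indices from $p_i$ with replacement. All draws are independent. Its *update* is the unordered collection of these $s$ draws, repetitions included.

**Definition 1 (Distributional Gap).** *Put*

$$q_i=\sum_{v\in V}p_i(v)^2,\qquad r_{ij}=\sum_{v\in V}p_i(v)p_j(v),\qquad \Delta=\min_{i\ne j}\,(q_i-r_{ij}).$$

Thus two draws from $p_i$ agree with probability $q_i$, and a draw from $p_i$ agrees with one from $p_j$ with probability $r_{ij}$. In particular, $\Delta\le1$.

**Definition 2 (Co-occurrence Preservation).** *A protocol preserves co-occurrence if the $n$ updates of each round, listed in an unknown order, can be computed in polynomial time from the server's view of that round.*

**Theorem 1 (Cross-round Linkage).** *Suppose a protocol preserves co-occurrence and $\Delta>0$. There is an efficient adversary, using only the server's view, that links any targeted client's round-1 update to its round-2 update with*

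$$\boxed{\Pr(\text{error})\le(n-1)(1-\Delta^2)^{s/2}\le(n-1)\exp\left(-\frac{s\Delta^2}{2}\right).}$$

This implies Theorem 3 of the Pollen paper, including the explicit bound $2n\exp(-s\Delta^2/4)$ in its proof.

**Remark (Repetitions).** The Pollen paper calls updates "sets", but its proof evaluates collision counts on all $s$ draws, repetitions included. We use the same convention, and the theorem is false without it. Take $p_1=(3/4,1/4)$ and $p_2=(1/4,3/4)$, so that $\Delta=1/4$. As $s\to\infty$, all four updates have support $V$ with probability tending to 1. If the candidates are listed in random order, an adversary that sees only supports has error tending to $1/2$.

**Extension to Multiple Rounds.** In the multi-round setting of the Pollen paper (its Theorem 2), the objects compared are transcripts of $t$ independent updates, each transcript coming from a single client. A pooled transcript is one update of size $ts$. Theorem 1 therefore links a target transcript to the correct one of $n$ candidate transcripts with error at most $(n-1)(1-\Delta^2)^{ts/2}$. The error is at most $\varepsilon$ once

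$$t\ge\frac{2}{s\Delta^2}\ln\frac{n-1}{\varepsilon},$$

compared with $\frac{4}{s\Delta^2}\ln\frac{2n}{\varepsilon}$ in the original analysis.

**The Original Tests.** For two transcripts $X,Y$, whose $k$-th updates consist of the draws $X^{(k)}_a$ and $Y^{(k)}_b$, the Pollen paper uses the collision count

$$C_t(X,Y)=\sum_{k=1}^{t}\sum_{a,b=1}^{s}\mathbf 1\{X^{(k)}_a=Y^{(k)}_b\}.$$

**Theorem 2 (Maximum-overlap Linkage).** *Under the hypotheses of Theorem 1, the adversary that selects a candidate maximizing $C_t$ with the target errs with probability at most $(n-1)(1-\Delta^2)^{ts/2}$.*

**Theorem 3 (Threshold Test).** *Let $\delta=q_i-r_{ij}>0$. Let $X$ come from $P_i$, and let $Y$ come independently from $P_i$ or from $P_j$. Declare "same client" when $C_t(X,Y)\ge ts^2(q_i+r_{ij})/2$. The false positive and false negative probabilities sum to at most*

$$2(1-\delta^2/4)^{ts}\le2\exp(-ts\delta^2/4).$$

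Theorem 3 contains Theorems 1 and 2 of the Pollen paper.

## 3 CONCLUSION

The dependence that calls for McDiarmid's inequality in the original proof comes from comparing every draw with every other draw. One comparison per draw already gives a stronger bound than the one originally stated. Comparing the true candidate directly with a rival also removes the threshold, and what remains is one application of Markov's inequality.

## AI USE STATEMENT

This paper was written by an AI system. The proofs have not been machine-checked.

## A PROOF OF THE MAIN THEOREM

**Proof of Theorem 1 (Cross-round Linkage)**

*Proof.* The adversary puts the target and the $n$ candidates into independent, uniformly random orders. It outputs a candidate that agrees with the target in the most positions. All orderings of an i.i.d. sample are equally likely, so the shuffled updates are again independent sequences of i.i.d. draws.

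Let $X$ be the target, from $P_i$. Let $Y$ be the true candidate and $Z$ the candidate of a rival $P_j$. The variables

$$W_a=\mathbf 1\{X_a=Y_a\}-\mathbf 1\{X_a=Z_a\},\qquad a=1,\dots,s,$$

are independent, with mean $q_i-r_{ij}\ge\Delta$. If $\Delta=1$, they all equal 1 almost surely and the rival is never chosen. Otherwise the product $M=\prod_{a}(1-\Delta W_a)$ is positive, and by independence

$$\mathbb E[M]\le(1-\Delta^2)^s.$$

Let $w$ count the wins ($W_a=1$) and $\ell$ the losses ($W_a=-1$). If the rival is chosen, then $\ell\ge w$, and hence $w\le s/2$. Pairing each win with a loss then gives

$$M=(1-\Delta^2)^{w}(1+\Delta)^{\ell-w}\ge(1-\Delta^2)^{s/2}.$$

By Markov's inequality, the rival is chosen with probability at most $(1-\Delta^2)^{s/2}$. Sum over the $n-1$ rivals, and use $1-x\le e^{-x}$ for the second bound. □

## B PROOFS FOR THE ORIGINAL TESTS

Both proofs use a multiplicative form of Hoeffding's averaging argument.

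**Lemma 1 (Cyclic Diagonals).** *Let $(A^{(k)}_a)$ and $(B^{(k)}_b)$, for $k\in[t]$ and $a,b\in[s]$, be independent families, each i.i.d. Let $f\ge0$ and $\mu=\mathbb E f(A^{(1)}_1,B^{(1)}_1)$. Then*

$$G=\Big(\prod_{k,a,b}f\big(A^{(k)}_a,B^{(k)}_b\big)\Big)^{1/s}\quad\text{satisfies}\quad\mathbb E[G]\le\mu^{ts}.$$

*Proof.* For $c\in[s]$, put $M_c=\prod_{k,a}f(A^{(k)}_a,B^{(k)}_{a+c})$, with subscripts modulo $s$. Its $ts$ factors are independent, so $\mathbb E[M_c]=\mu^{ts}$. By the AM–GM inequality, $G=(M_1\cdots M_s)^{1/s}\le\frac1s\sum_cM_c$. Take expectations. □

**Proof of Theorem 2 (Maximum-overlap Linkage)**

*Proof.* Let $X,Y,Z$ be the target, true and rival transcripts. The case $\Delta=1$ is immediate as before, so assume $\Delta<1$. Apply Lemma 1 with $A=X$, $B=(Y,Z)$ and

$$f(x,(y,z))=1-\Delta\big(\mathbf 1\{x=y\}-\mathbf 1\{x=z\}\big).$$

This gives $\mathbb E[G]\le(1-\Delta^2)^{ts}$. If $C_t(X,Z)\ge C_t(X,Y)$, the $ts^2$ factors include at least as many losses as wins. Pairing them gives $G^s\ge(1-\Delta^2)^{ts^2/2}$, that is, $G\ge(1-\Delta^2)^{ts/2}$. Apply Markov's inequality and sum over the rivals. □

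**Proof of Theorem 3 (Threshold Test)**

*Proof.* Consider the $ts^2$ pairs of draws compared by $C_t$. For a false positive, call a pair *misleading* if its draws agree, and put $\rho=r_{ij}$. For a false negative, call it misleading if its draws differ, and put $\rho=1-q_i$. In both cases each pair is misleading with probability $\rho$, and an error requires a misleading fraction of at least $\theta=\rho+\delta/2\in(0,1)$. If $\rho=0$, the error has probability zero, so assume $\rho>0$.

Let $f=\theta/\rho>1$ on misleading pairs and $f=(1-\theta)/(1-\rho)<1$ on the others. Then $\mu=1$, so Lemma 1 with $A=X$ and $B=Y$ gives $\mathbb E[G]\le1$. An error forces $G\ge g^{ts}$, where

$$g=\Big(\frac\theta\rho\Big)^{\theta}\Big(\frac{1-\theta}{1-\rho}\Big)^{1-\theta}.$$

The weighted AM–GM inequality, followed by Cauchy–Schwarz, gives

$$g^{-1/2}\le\sqrt{\rho\theta}+\sqrt{(1-\theta)(1-\rho)}\le\sqrt{(\rho+1-\theta)(\theta+1-\rho)}=\sqrt{1-\delta^2/4}.$$

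By Markov's inequality, each of the two errors has probability at most $g^{-ts}\le(1-\delta^2/4)^{ts}$. □
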